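# BdryGP revisited: a short proof of the corrected convergence rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** BdryGP is a Gaussian process model, due to Ding, Mak and Wu, that builds known boundary values into an emulator. Their main theorem asserts an $L^p$ error of $o(n^{-1})$ and a uniform error of $O(n^{-1}[\log n]^{2(d-1)})$ on sparse grids, for every function in a first-order mixed Sobolev space. The theorem cannot be proved at full strength, because it is false: the first rate holds only when $d=1$ and $p\le2$, and the second holds in no dimension. We give a short, self-contained proof of the sharp rate for all $d$ and $p$. We also prove the asserted rates under an added condition on the mixed derivative. The proofs identify the predictor exactly with a truncated series of integrated Haar functions.

**Keywords:** Gaussian process, kriging, boundary information, sparse grid, Haar basis.

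## 1. Introduction

An expensive simulator $f$ on $\mathcal X=[0,1]^d$ is often replaced by the posterior mean of a Gaussian process (GP). When $f$ is known on some faces of $\mathcal X$, the GP can be made to respect those values. Models of this kind were developed by Tan (2018), Vernon, Jackson and Cumming (2019), and Ding, Mak and Wu (2019, 2025).

The 2019 paper of Ding, Mak and Wu, cited below as DMW, states convergence rates for its model, BdryGP. Suppose at least one face is known for each variable, and let $\hat f_n$ be the predictor on a sparse grid with $n$ points. The main theorem of DMW (their Theorem 5) asserts that every $f$ in the constrained mixed Sobolev space $\mathcal H=\mathcal H^{1,c}_{mix}$ satisfies

$$\|f-\hat f_n\|_p=o(n^{-1}),\qquad 1\le p<\infty,\tag{1}$$

$$\|f-\hat f_n\|_\infty=O(n^{-1}[\log n]^{2(d-1)}).\tag{2}$$

Their Theorem 6 deduces, for a GP $Z$ whose covariance lies in $\mathcal H$ in each argument, that

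$$\|Z-\hat Z_n\|_\infty=O_{\mathbb P}(n^{-1}[\log n]^{2d-3/2}).\tag{3}$$

**All three assertions are false as stated.** Section 6 gives a counterexample that can be checked by hand. The correct rate on $\mathcal H$ is

$$r_p(n)=\begin{cases}n^{-1}[\log n]^{3(d-1)/2},&1\le p\le2,\\ \big(n^{-1}[\log n]^{d-1}\big)^{1/2+1/p},&2<p<\infty,\\ n^{-1/2}[\log n]^{d-1},&p=\infty.\end{cases}\tag{4}$$

Theorem 1 shows that the error is $o(r_p(n))$ under exactly the hypotheses of DMW, and that no smaller order is possible. In particular, it proves (1) in every case where (1) is true. Theorems 2 and 3 prove (1)–(3) in all dimensions under added assumptions on $\partial_1\cdots\partial_df$.

DMW compare their kernel with a Brownian kernel by approximation. We use instead the time change of Doob (1949), which relates the two exactly. The predictor is then computed by cancelling one triangular matrix, and one lemma gives both the upper and lower bounds. Section 5.4 describes the earlier work behind these ingredients.

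Section 2 recalls the model. Section 3 computes the predictor, and Section 4 describes the function space. Section 5 proves the rates, Section 6 works out the counterexample, and Section 7 concludes.

## 2. The BdryGP model

We write $A\lesssim B$ if $A\le CB$ with $C$ depending only on $d$, the wavelengths $\omega_j>0$ and the exponents $p,q$. We write $A\asymp B$ if this holds in both directions.

### 2.1. Boundary information and kernel

The reflection $x_j\mapsto1-x_j$ turns the right-boundary kernel of DMW into a positive multiple of their left-boundary kernel, and it maps the designs accordingly. Positive multiples do not affect the predictor. We may therefore assume that every left face $\{x_j=0\}$ is known. Put $\epsilon_j=1$ if the face $\{x_j=1\}$ is also known, and $\epsilon_j=0$ otherwise.

The space $\mathcal H^1_{mix}$ consists of the functions with $\partial^Sf\in L^2(\mathcal X)$ for all $S\subseteq\{1,\dots,d\}$, where $\partial^S=\prod_{j\in S}\partial_j$. Its squared norm is $\sum_S\|\partial^Sf\|_2^2$, and it embeds in $C(\mathcal X)$. The subspace $\mathcal H$ consists of the functions that vanish on the known faces. (DMW define it on $\mathbb R^d$. Extension by zero across known faces, and by reflection and cutoff across the others, shows that the classes agree on $\mathcal X$.)

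Write $D=\partial_1\cdots\partial_d$ and $[0,x]=\prod_j[0,x_j]$. By the fundamental theorem of calculus in each variable, the formula

$$u(x)=\int_{[0,x]}v,\qquad v=Du,\tag{5}$$

is an isomorphism between $v\in L^2(\mathcal X)$ and the functions $u\in\mathcal H^1_{mix}$ that vanish on all left faces.

Up to a positive constant, the BdryMatérn kernel is

$$K(x,y)=\prod_{j=1}^d a_j(x_j\wedge y_j)\,b_j(x_j\vee y_j),$$

where

$$a_j(t)=\sinh(\omega_jt),\qquad b_j(t)=\begin{cases}\sinh(\omega_j(1-t)),&\epsilon_j=1,\\ e^{-\omega_jt},&\epsilon_j=0.\end{cases}$$

The mean function of DMW is linear in the boundary values, so it is zero for $f\in\mathcal H$. The predictor on a design $X$ of $n$ points is thus

$$\hat f_n(x)=K(x,X)K(X,X)^{-1}f(X).\tag{6}$$

### 2.2. Sparse grids

A dyadic rational $z=i2^{-\ell}\in(0,1]$, with $i$ odd, has *level* $\ell(z)=\ell$. Let $\mathcal D$ be the set of points of $(0,1]^d$ with dyadic coordinates. For $z\in\mathcal D$, put

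$$\ell(z)=(\ell(z_j))_{j=1}^d,\qquad \lambda(z)=\sum_j\ell(z_j),\qquad \phi_z(x)=\prod_j\big(1-2^{\ell(z_j)}|x_j-z_j|\big)_+ .$$

The box $Q_z=\{x\in\mathcal X:\phi_z(x)>0\}$ has volume $\asymp2^{-\lambda(z)}$. Boxes with the same level vector are disjoint.

Let $\mathcal N$ be the set of points of $\mathcal D$ lying on no known face. Its *layers* are $\mathcal N_m=\{z\in\mathcal N:\lambda(z)=m\}$. With $|\alpha|=\sum_j\alpha_j$, the full and sparse grids are

$$X_\alpha=\{z\in\mathcal N:\ell(z)\le\alpha\},\qquad X_k^{\rm SP}=\bigcup_{k\le|\alpha|\le k+d-1}X_\alpha .$$

Whether the entries of $\alpha$ start at $0$ or at $1$, we have

$$\bigcup_{m\le k}\mathcal N_m\ \subseteq\ X_k^{\rm SP}\ \subseteq\ \bigcup_{m<k+d}\mathcal N_m.\tag{7}$$

There are $\binom{m+d-1}{d-1}$ level vectors with sum $m$, each with at most $2^m$ nodes. Of these, $\binom{m-1}{d-1}$ have positive entries, and each such vector has $2^{m-d}$ nodes. Hence $|\mathcal N_m|\asymp2^mm^{d-1}$ for $m\ge d$. We take $k\ge2$ throughout, so that

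$$n=|X_k^{\rm SP}|\asymp2^kk^{d-1},\qquad \log n\asymp k.\tag{8}$$

## 3. Interpolation: BdryGP and the Haar basis

### 3.1. The kernel after a time change

Consider one variable and drop the index $j$. Set

$$w=b+\epsilon a,\qquad \tau=a/w .$$

Both $w$ and $\tau'=(a'b-ab')/w^2$ are smooth and positive on $[0,1]$, since $a'b-ab'$ equals $\omega$ or $\omega\sinh\omega$. Also $\tau(0)=0$, and $\tau(1)=1$ if $\epsilon=1$. From $a=w\tau$ and $b=w(1-\epsilon\tau)$ we get

$$a(x\wedge y)\,b(x\vee y)=w(x)w(y)\,\big[\tau(x\wedge y)-\epsilon\,\tau(x)\tau(y)\big].\tag{9}$$

Let $d\nu=\tau'(x)\,dx$, and define the Haar functions of $\nu$ as follows. The function $h_1$ is the positive constant of norm one in $L^2(\nu)$. For dyadic $z<1$, let $A,B\asymp2^{-\ell(z)}$ be the $\nu$-masses of the left and right halves of $Q_z$. The function $h_z$ takes the values

$$\sqrt{\frac{B}{A(A+B)}}\qquad\text{and}\qquad-\sqrt{\frac{A}{B(A+B)}}$$

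on these halves, and is zero elsewhere. It has $\nu$-mean zero and norm one, so the system is orthonormal. Its $2^\ell$ members of level at most $\ell$ span the dyadic step functions of mesh $2^{-\ell}$. It is therefore a basis of $L^2(\nu)$.

From now on $w$, $\nu$ and $h_z$ denote the products of these objects over the $d$ variables, and $\rho$ denotes the density of $\nu$. For $z\in\mathcal D$, define

$$\psi_z(x)=w(x)\int_{[0,x]}h_z\,d\nu .$$

In each variable the integral rises from zero up to $z_j$ and, if $z_j<1$, falls back to zero. Its slopes have size $\asymp2^{\ell(z_j)/2}$. Thus

$$|h_z|\lesssim2^{\lambda(z)/2}\mathbf 1_{Q_z}\ \text{ a.e.},\qquad \psi_z\asymp2^{-\lambda(z)/2}\phi_z.\tag{10}$$

Now expand $\tau(x\wedge y)=\langle\mathbf 1_{[0,x]},\mathbf 1_{[0,y]}\rangle_\nu$ in (9) by Parseval's identity. When $\epsilon=1$, the subtracted term $\tau(x)\tau(y)$ is exactly the contribution of $h_1$. Multiplying the $d$ absolutely convergent series gives

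$$K(x,y)=\sum_{z\in\mathcal N}\psi_z(x)\psi_z(y).\tag{11}$$

### 3.2. The predictor as a truncated series

**Proposition 1.** *Let $X$ be a finite union of full grids. If $f=\sum_{z\in\mathcal N}c_z\psi_z$ pointwise, then $\hat f_n=\sum_{z\in X}c_z\psi_z$.*

*Proof.* Suppose $y\in X$, $z\in\mathcal N$ and $\psi_z(y)\ne0$. By (10), for each $j$ either $y_j=z_j$ or $\ell(y_j)>\ell(z_j)$. Hence $z\in X$, and either $z=y$ or $\lambda(z)<\lambda(y)$.

When $X$ is ordered by $\lambda$, the matrix $\Psi=[\psi_z(y)]_{y,z\in X}$ is therefore triangular with positive diagonal. Moreover, with the row vector $\boldsymbol\psi(x)=[\psi_z(x)]_{z\in X}$, the series for $K$ and $f$ reduce to

$$K(x,X)=\boldsymbol\psi(x)\Psi^\top,\qquad K(X,X)=\Psi\Psi^\top,\qquad f(X)=\Psi c_X .$$

Substituting in (6) gives $\hat f_n(x)=\boldsymbol\psi(x)c_X$. ∎

## 4. Function spaces: BdryGP and the Haar basis

The next result shows that Proposition 1 applies to every $f\in\mathcal H$.

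**Proposition 2.** *The space $\mathcal H$ consists exactly of the series $f=\sum_{z\in\mathcal N}c_z\psi_z$ with $c\in\ell^2$. These series converge absolutely at each point, $\|f\|_{\mathcal H}\asymp\|c\|_2$, and*

$$c_z=\int g\,h_z\,d\nu,\qquad g=D(f/w)/\rho.\tag{12}$$

*Each $c_z$ is a fixed finite linear combination of values of $f$.*

*Proof.* The functions $w$ and $\rho$ are smooth and positive. So by (5), the formula $f(x)=w(x)\int_{[0,x]}g\,d\nu$ is an isomorphism between $g\in L^2(\nu)$ and the functions $f\in\mathcal H^1_{mix}$ vanishing on the left faces. Parseval's identity gives $\|c\|_2=\|g\|_{L^2(\nu)}$ and $f=\sum_{z\in\mathcal D}c_z\psi_z$, with absolute convergence.

The step function $h_z$ is a.e. a finite combination of indicators $\mathbf 1_{[0,y]}$. Hence $c_z$ is the same combination of the values $f(y)/w(y)$. If $z_j=1$, then $h_z$ does not depend on $x_j$, and all these $y$ can be taken with $y_j=1$. So if $f$ vanishes on the face $\{x_j=1\}$, then $c_z=0$ whenever $z_j=1$. The converse holds because $\psi_z$ vanishes on that face when $z_j<1$. ∎

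Together, the two propositions give an exact error formula:

$$f-\hat f_n=\sum_{z\in\mathcal N\setminus X_k^{\rm SP}}c_z\psi_z,\qquad f\in\mathcal H.\tag{13}$$

## 5. Convergence rates for BdryGP

As in DMW, at least one face is known for each variable, the wavelengths are arbitrary, and the design is $X_k^{\rm SP}$.

### 5.1. Sharp $L^p$ and $L^\infty$ rates

**Theorem 1.** *Let $1\le p\le\infty$, and put $E_k(f)=\|f-\hat f_n\|_p/r_p(n)$, where $n=|X_k^{\rm SP}|$.*

*(a) Every $f\in\mathcal H$ satisfies $\sum_{k\ge2}E_k(f)^2\lesssim\|f\|_{\mathcal H}^2$. In particular,*

$$\|f-\hat f_n\|_p=o(r_p(n)).$$

*(b) For every nonnegative sequence $\delta\in\ell^2$, there is $f\in\mathcal H$ with $\|f\|_{\mathcal H}\lesssim\|\delta\|_2$ and $E_k(f)\ge\delta_k$ for all $k\ge2$.*

The proof uses two lemmas. The first is needed only for $2<p<\infty$, and is proved in Appendix A.1.

**Lemma 1.** *For $2<p<\infty$ and finitely supported $c\ge0$ on $\mathcal D$,*

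$$\Big\|\sum_zc_z2^{\lambda(z)/p}\mathbf 1_{Q_z}\Big\|_p\lesssim\|c\|_2 .$$

The second gives the size of one layer. Define

$$R_m=\begin{cases}2^{-m}m^{(d-1)/2},&1\le p\le2,\\ 2^{-m(1/2+1/p)},&2<p<\infty,\\ 2^{-m/2}m^{(d-1)/2},&p=\infty.\end{cases}$$

By (8), $R_k\asymp r_p(n)$.

**Lemma 2.** *For $m\ge1$, every $u=\sum_{z\in\mathcal N_m}c_z\psi_z$ satisfies $\|u\|_p\lesssim R_m\|c\|_2$. For $m\ge d$, there is such a sum $u_m$ with $c\ge0$, $\|c\|_2=1$ and $\|u_m\|_p\gtrsim R_m$.*

*Proof.* A point lies in at most one box per level vector, hence in $\lesssim m^{d-1}$ boxes of the layer. By (10) and the Cauchy–Schwarz inequality,

$$u^2\lesssim2^{-m}m^{d-1}\sum_{z\in\mathcal N_m}c_z^2\,\mathbf 1_{Q_z}.$$

Taking the supremum proves the upper bound for $p=\infty$. Integrating proves it for $p=2$, and so for $p\le2$. For $2<p<\infty$, it follows from (10) and Lemma 1.

For the lower bound we use (10) with three choices of $c$.

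- If $p\le2$, take all coefficients equal. Then $\|u_m\|_p\ge\|u_m\|_1\asymp|\mathcal N_m|^{1/2}2^{-3m/2}\asymp R_m$.
- If $2<p<\infty$, take a single $\psi_z$. Its norm is $\asymp2^{-m/2-m/p}$.
- If $p=\infty$, let $x^*=(1/3,\dots,1/3)$. Each of the $M=\binom{m-1}{d-1}$ level vectors with positive entries has one node $z$ with $\phi_z(x^*)=(2/3)^d$. Give these nodes the coefficient $M^{-1/2}$. Then $u_m(x^*)\asymp2^{-m/2}M^{1/2}\asymp R_m$. ∎

*Proof of Theorem 1.* (a) Let $B_m$ be the $\ell^2$ norm of the coefficients of $f$ in $\mathcal N_m$. By (7), only layers with $m>k$ occur in (13). Lemma 2 gives

$$E_k(f)\lesssim\sum_{i\ge1}\frac{R_{k+i}}{R_k}B_{k+i}\le\sum_{i\ge1}2^{-i/2}(1+i)^dB_{k+i}.$$

The weights are summable. The triangle inequality in $\ell^2$ therefore gives $\|E(f)\|_2\lesssim\|B\|_2\asymp\|f\|_{\mathcal H}$.

(b) Take $f=C\sum_{k\ge2}\delta_ku_{k+d}$. By Proposition 2, $f\in\mathcal H$ and $\|f\|_{\mathcal H}\asymp C\|\delta\|_2$. All terms of (13) are nonnegative, and by (7) they include the whole layer $\mathcal N_{k+d}$. Hence

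$$f-\hat f_n\ge C\delta_ku_{k+d}\ge0 .$$

Since $R_{k+d}\asymp R_k$, a large enough constant $C$ gives $E_k(f)\ge\delta_k$. ∎

**Corollary 1.** *Assertion (1) holds for all $f\in\mathcal H$ if and only if $d=1$ and $p\le2$. Assertions (2) and (3) fail in every dimension.*

*Proof.* If $d=1$ and $p\le2$, then $r_p(n)=n^{-1}$ and part (a) applies. Otherwise, part (b) with $\delta_k=k^{-3/4}$ gives $f\in\mathcal H$ with error $\gtrsim r_p(n)[\log n]^{-3/4}$. By (4), this contradicts (1) when $p<\infty$, and (2) when $p=\infty$.

For (3), take the function $f$ obtained for $p=\infty$, and set $Z=\xi f$ with $\xi$ standard normal. The paths of $Z$ lie in $\mathcal H$, and so does its covariance $f(x)f(y)$ in each argument. Its uniform error is $|\xi|\,\|f-\hat f_n\|_\infty$, which violates (3). ∎

*Remark 1.* Taking $\delta$ with one nonzero entry shows that the worst-case error over the unit ball of $\mathcal H$ is $\asymp r_p(n)$. The rate for fixed $f$ cannot be improved either. Given positive $\eta_k\to0$, set $\delta_k=\sqrt{\eta_k}$ on a subsequence along which $\eta_k$ is summable, and $\delta_k=0$ elsewhere. The resulting error is not $O(\eta_kr_p(n))$.

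### 5.2. The asserted rates under added smoothness

For $t>0$, define the modulus of continuity

$$\Omega_p(u,t)=t\|u\|_p+\max_j\sup_{0<s\le t}\|u(\cdot+se_j)-u\|_{L^p(\{x\in\mathcal X:\,x_j\le1-s\})}.$$

**Theorem 2.** *Let $1\le p\le\infty$, $f\in\mathcal H$ and $Df\in L^p$. Then*

$$\|f-\hat f_n\|_p\lesssim n^{-1}[\log n]^{2(d-1)}\,\Omega_p(Df,2^{1-k/d}).$$

*Consequently, (2) holds whenever $Df$ is bounded. Assertion (1) holds whenever $\Omega_p(Df,t)=o(|\log t|^{-2(d-1)})$ as $t\to0$, and in particular whenever $Df$ is Hölder continuous with any positive exponent.*

Let $V_i$ denote integration in the $i$th variable from $0$ to $x_i$. By (5) and the Leibniz rule, the function $g$ of (12) has the form

$$g=\sum_{S\subseteq\{1,\dots,d\}}\gamma_S\cdot\Big(\prod_{i\notin S}V_i\Big)Df,\tag{14}$$

with fixed smooth functions $\gamma_S$. This gives the following lemma, proved in Appendix A.2.

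**Lemma 3.** *Let $t\le1$ be a power of two, and let $\bar g$ be obtained by averaging $g$ in the variable $x_j$ over the dyadic intervals of length $t$. Then $\|g-\bar g\|_p\lesssim\Omega_p(Df,t)$.*

*Proof of Theorem 2.* Put $f_\alpha=\sum_{z\in\mathcal N:\,\ell(z)=\alpha}c_z\psi_z$. By (7) and (13),

$$|f-\hat f_n|\le\sum_{|\alpha|>k}|f_\alpha|.\tag{15}$$

Fix such an $\alpha$. Choose $j$ with $\alpha_j>k/d$, and form $\bar g$ with $t=2^{1-\alpha_j}$. If $\ell(z)=\alpha$, then $\bar g$ does not depend on $x_j$ within $Q_z$, while $h_z$ has $\nu$-mean zero in $x_j$. We may therefore replace $g$ by $g-\bar g$ in (12). By (10),

$$|f_\alpha|\lesssim\sum_{\ell(z)=\alpha}\mathbf 1_{Q_z}\int_{Q_z}|g-\bar g| .$$

These boxes are disjoint and have volume $\asymp2^{-|\alpha|}$. Averaging over them is a contraction on $L^p$, so Lemma 3 yields

$$\|f_\alpha\|_p\lesssim2^{-|\alpha|}\,\Omega_p(Df,2^{1-k/d}).$$

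Finally, $\sum_{|\alpha|>k}2^{-|\alpha|}\lesssim2^{-k}k^{d-1}\asymp n^{-1}[\log n]^{2(d-1)}$. The two consequences follow from $\Omega_\infty(Df,2)\le4\|Df\|_\infty$ and $k\asymp\log n$. ∎

### 5.3. Probabilistic uniform rate

**Theorem 3.** *Let $Z$ be a centered GP with paths in $\mathcal H$. Suppose $DZ$ has a jointly measurable version with $\sup_x\mathbb E[DZ(x)^2]\le\sigma^2$. Then, for $1\le q<\infty$,*

$$\big(\mathbb E\|Z-\hat Z_n\|_\infty^q\big)^{1/q}\lesssim\sigma\,n^{-1}[\log n]^{2d-3/2},$$

*and (3) holds.*

*Proof.* Apply the preceding notation to the paths of $Z$. By (14) and Minkowski's inequality, $\|g(x)\|_{L^2(\mathbb P)}\lesssim\sigma$. Then (10) and (12) give $\|c_z\|_{L^2(\mathbb P)}\lesssim\sigma2^{-\lambda(z)/2}$. Each $c_z$ is centered Gaussian, by the last statement of Proposition 2.

Let $|\alpha|=m\ge1$ and $s=\max(q,m)$. There are at most $2^m$ nodes of level $\alpha$, and a standard normal variable has $L^s$ norm $\lesssim\sqrt s$. Hence

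$$\Big\|\max_{\ell(z)=\alpha}|c_z|\Big\|_{L^q(\mathbb P)}\le2^{m/s}\max_{\ell(z)=\alpha}\|c_z\|_{L^s(\mathbb P)}\lesssim\sigma\sqrt m\,2^{-m/2}.$$

The boxes of level $\alpha$ are disjoint, so (10) gives $(\mathbb E\|Z_\alpha\|_\infty^q)^{1/q}\lesssim\sigma\sqrt m\,2^{-m}$. Summing in (15) gives the bound $\sigma2^{-k}k^{d-1/2}$, which has the stated order by (8). Markov's inequality then gives (3). ∎

### 5.4. Comparison with existing results

Table 1 compares the assertions of DMW with the results above.

**Table 1.** Rates for a fixed function.

| Norm | Asserted on $\mathcal H$ | Sharp on $\mathcal H$ | Sufficient for the asserted rate |
|---|---|---|---|
| $1\le p\le2$ | $o(n^{-1})$ | $o(n^{-1}[\log n]^{3(d-1)/2})$ | $d=1$, or $Df$ Hölder |
| $2<p<\infty$ | $o(n^{-1})$ | $o((n^{-1}[\log n]^{d-1})^{1/2+1/p})$ | $Df$ Hölder |
| $p=\infty$ | $O(n^{-1}[\log n]^{2(d-1)})$ | $o(n^{-1/2}[\log n]^{d-1})$ | $Df$ bounded |

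The three orders in (4) are known as worst-case rates for other sparse grid methods. The closest result concerns periodic B-spline quasi-interpolation; see Corollary 2.7 and Theorem 2.8 of the survey by Dũng (2023). Byrenheid and Ullrich (2016) treat trigonometric interpolation. Both analyses rest on sampling representations of Littlewood–Paley type. For kernel interpolation on sparse grids, with errors in Hilbert norms, see Teckentrup (2019) and Griebel, Harbrecht and Multerer (2025).

The basis is also known. Expansion (11) is the Lévy–Ciesielski construction (Ciesielski, 1961) after Doob's time change, which Taillefumier (2008) carried out for Gauss–Markov processes. Ding, Tuo and Shahrampour (2020, 2021) give orthogonal hierarchical bases for product Markov kernels, and Ding and Zhang (2020) study the mean squared error of sparse grid kriging with such kernels. Proposition 1 is a form of the equivalence between kriging and Smolyak's formula in Plumlee (2014).

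Lemma 1 uses the splitting argument of Hedberg (1972). Test functions like those of Lemma 2 are standard (see Dũng and Ullrich, 2013). The summation over levels in Theorem 2 follows Bungartz and Griebel (2004) and DMW.

The contribution here is the correction of (1)–(3), the two-sided statement for individual functions in Theorem 1, and the short route to them. Propositions 1 and 2 replace the explicit inverse covariance matrices, the combination formula, the comparison of two kernels and the equivalence of four function spaces in DMW. No Littlewood–Paley theory or fractional Sobolev embedding is invoked. Beyond the basic facts in Section 2.1, Theorem 1 needs only Parseval's identity and the inequalities of Cauchy–Schwarz and Minkowski.

## 6. A worked counterexample

This example uses nothing from Sections 3–5. Let $d=1$ and

$$f(x)=x^{2/3}(1-x).$$

Then $f(0)=f(1)=0$ and $f'\in L^2$, so $f\in\mathcal H$ for either boundary pattern. The smallest design point is $h=2^{-k}\asymp n^{-1}$.

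On $[0,h]$, the function $K(\cdot,y)$ is a multiple of $\sinh(\omega x)$ for every design point $y$. Since the predictor interpolates at $h$,

$$\hat f_n(x)=f(h)\,\frac{\sinh(\omega x)}{\sinh(\omega h)},\qquad0\le x\le h .$$

It follows that $h^{-2/3}(f-\hat f_n)(ht)\to t^{2/3}-t$ uniformly for $t\in[0,1]$. Thus, for large $n$,

$$\|f-\hat f_n\|_p\gtrsim n^{-2/3-1/p}.$$

This contradicts (2), and it contradicts (1) for $p\ge3$. The process $\xi f$, with $\xi$ standard normal, contradicts (3).

The example also locates a false step in the original argument. Lemma 3 of DMW bounds every hierarchical surplus at mesh size $h$ by a constant times $h$. Here the surplus at the first node is

$$f(h)-\tfrac12f(0)-\tfrac12f(2h)\sim(1-2^{-1/3})\,h^{2/3}.$$

## 7. Conclusion

The BdryGP predictor keeps exactly those terms of a series of nonnegative hat-shaped functions whose nodes belong to the design. This yields the sharp rates (4) on $\mathcal H^{1,c}_{mix}$, and shows that the main theorem of DMW holds as stated only for $d=1$ and $p\le2$. The rates they assert remain valid under the added assumptions of Theorems 2 and 3. We have shown those assumptions to be sufficient, and do not claim that they are necessary.

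## Appendix

### A.1. Proof of Lemma 1

First let $d=1$ and $\|c\|_2=1$. Define $S\ge0$ by $S^2=\sum_z2^{\ell(z)}c_z^2\mathbf 1_{Q_z}$, so that $\int S^2\le2$. At a point $x$, each level $\ell$ contributes at most one term, and its coefficient is at most $\min(1,2^{-\ell/2}S(x))$. Splitting the sum at $2^\ell=S(x)^2$ leaves two geometric series, since $p>2$:

$$\sum_zc_z2^{\ell(z)/p}\mathbf 1_{Q_z}(x)\le\sum_{\ell\in\mathbb Z}2^{\ell/p}\min\big(1,2^{-\ell/2}S(x)\big)\lesssim S(x)^{2/p}.$$

Raising to the power $p$ and integrating proves the case $d=1$.

For $d>1$, write the sum as $\sum_{z_1}2^{\ell(z_1)/p}\mathbf 1_{Q_{z_1}}(x_1)\,G_{z_1}(x_2,\dots,x_d)$. The case $d=1$, applied in $x_1$, bounds its $L^p$ norm by a constant times

$$\Big\|\Big(\sum_{z_1}G_{z_1}^2\Big)^{1/2}\Big\|_p\le\Big(\sum_{z_1}\|G_{z_1}\|_p^2\Big)^{1/2}\lesssim\|c\|_2 .$$

Here we used the triangle inequality in $L^{p/2}$, and then induction on $d$. ∎

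### A.2. Proof of Lemma 3

For almost every $x$,

$$|g(x)-\bar g(x)|\le\frac1t\int_{-t}^t|g(x+se_j)-g(x)|\,\mathbf 1_{\{x+se_j\in\mathcal X\}}\,ds .$$

Minkowski's inequality gives $\|g-\bar g\|_p\le2\Omega_p(g,t)$. It remains to check that each operation in (14) increases $\Omega_p$ by at most a constant factor.

For multiplication by a smooth function $\gamma$, this follows from

$$|(\gamma u)(x+se_l)-(\gamma u)(x)|\lesssim|u(x+se_l)-u(x)|+s|u(x)| .$$

The operator $V_i$ is a contraction on $L^p$ in the variable $x_i$, and it commutes with shifts in the other variables. A shift by $s$ in $x_i$ changes $V_iu$ by at most $s\|u\|_p$ in norm. Thus $\Omega_p(V_iu,t)\le2\Omega_p(u,t)$, and so $\Omega_p(g,t)\lesssim\Omega_p(Df,t)$. ∎
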